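# The regularity ceiling of small Ladyzhenskaya–Smagorinsky flows, with and without control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider incompressible fluids with viscosity $\nu_0+\nu_1|\nabla y|^r$ and no-slip walls, in smooth bounded domains of dimension two or three. Carvalho, Límaco, Menezes and Thamsten obtained null controllability for data small in $H^5$, and proposed to reach that class from small $L^2$ data by free evolution. For every $r>0$, we show that uncontrolled weak solutions with the strong energy inequality and small $L^2$ data enter $C^s$ for $s<r+2$, and enter $H^5$ if $r=2$ or $r>5/2$. Unless $r$ is an even integer, the exponent $r+2$ is sharp. In any three-dimensional domain with a boundary component other than a torus, small data in an open dense set of directions produce flows that lie in no better Hölder class at any instant of a prescribed compact interval of positive times. For the Smagorinsky exponent $r=1$, there are arbitrarily small flows in a ball that never enter $H^5$. The same exponent $r+2$ is sharp for local null controllability by smooth controls that vanish initially and have size proportional to the datum.

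**Keywords:** Null controllability, shear-dependent viscosity, optimal regularity, wall shear, nudging.

**MSC:** 35B65, 35K55, 76A05, 76D55, 93B05.

## 1. Introduction

Throughout, $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded connected open set with $C^\infty$ boundary and outer normal $n$. We are given a non-empty open set $\omega\Subset\Omega$ and positive numbers $T,\nu_0,\nu_1,r$, and we put $Q:=\,]0,T[\,\times\Omega$. The velocity $y$, the pressure $p$ and the control $v$ obey

$$
\begin{cases}
y_t+(y\cdot\nabla)y-\nabla\cdot\big[(\nu_0+\nu_1|\nabla y|^r)\nabla y\big]+\nabla p=f:=\chi_\omega v,&\text{in }Q,\\
\nabla\cdot y=0,&\text{in }Q,\\
y=0,&\text{on }]0,T[\,\times\partial\Omega,\\
y(0)=y_0,&\text{in }\Omega.
\end{cases}\tag{1}
$$

This is Ladyzhenskaya's model, in the full-gradient form studied in [8]. The case $r=1$, $N=3$ is Smagorinsky's.

Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2$ and $H^1_0$. Let $P$ be the orthogonal projection onto $H$, and $A:=-\nu_0P\Delta$ the Stokes operator, with first eigenvalue $\lambda_1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the product of $L^2(\Omega)$.

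**Definition 1.** A *weak solution* is a field $y\in C_w([0,T];H)\cap L^{r+2}(0,T;W^{1,r+2}_0)$, with $y(0)=y_0$, that solves (1) against solenoidal test fields and satisfies

$$
\tfrac12\|y(t)\|^2+\int_s^t\!\!\int_\Omega(\nu_0+\nu_1|\nabla y|^r)|\nabla y|^2\leqslant\tfrac12\|y(s)\|^2+\int_s^t(f,y)\tag{2}
$$

for $s=0$ and almost every $s>0$, and all $t\geqslant s$. A *free flow* is a weak solution on $[0,\infty[$ with $f=0$.

Weak solutions exist for all $y_0\in H$ if $N=2$ or $r\geqslant1/5$, and they are unique if $r>N/2-1$; see [20, Chapitre 2, §5]. For the remaining exponents, our results concern whichever weak solutions exist. For small smooth data we construct them.

Classical solutions of such models are known for regular data that are small, or for short times [2, 6]. The regularity of weak solutions up to a no-slip wall is studied in [17] in the plane, and in Sobolev classes in [5]. For semilinear heat and Schrödinger equations, a non-smooth power limits the regularity that can be propagated. This was shown by Cazenave, Dickstein and Weissler [9], and Pineau and Taylor [21] found the optimal Sobolev exponent. These are the closest precedents we know for our examples. The algebraic spectral tails predicted in [11] for Smagorinsky fluids point in the same direction.

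On the control side, global controllability of the no-slip Navier–Stokes system was recently established in [16]. For (1), Carvalho, Límaco, Menezes and Thamsten [8] obtain local null controllability when $r\in\{1,2\}\cup[3,\infty[$, for compatible data small in $H^5$; see [12] for a scalar analogue. They conjecture that all $r>0$ are allowed. To treat data in $H$, they propose in [8, §5.3] to establish the following property.

> **(R)** Given $T,\eta>0$, every free flow with $\|y_0\|$ small enough satisfies $\|y(t_0)\|_{H^5}\leqslant\eta$ at some $t_0\in\,]0,T[$.

We determine how much regularization actually takes place.

**Definition 2.** A field is *rough* if it belongs neither to $H^{r+2+N/2}(\Omega)$ nor to any $C^s(\overline\Omega)$ with $s>r+2$. The *admissible spaces* are:

- $C^s(\overline\Omega)$ for non-integer $s\in\,]0,r+2]$, or for any non-integer $s>0$ if $r$ is an even integer;
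- $H^5(\Omega)$, if $r=2$ or $r>5/2$.

Our main result is the following family of examples.

**Theorem 1.** *Suppose that $r$ is not an even integer, and let $0<T_1<T_2<\infty$.*

*(a) Let $N=3$, and assume that some component of $\partial\Omega$ is not a torus. There is an open dense cone $\mathcal O\subset H$ such that each $z_0\in\mathcal O$ admits $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\|y_0-\varepsilon z_0\|<\varepsilon_0\varepsilon$, every free flow from $y_0$ is rough at every $t\in[T_1,T_2]$. If $\Omega$ is a ball, this also holds with $[T_1,\infty[$ in place of $[T_1,T_2]$.*

*(b) If $\Omega$ is a disc, the conclusion on $[T_1,T_2]$ holds for a non-empty open cone.*

*(c) If $\Omega$ is a disc, there are smooth data, arbitrarily small in every $C^m$, whose free flows satisfy $y(T_1)\notin H^{r+5/2}(\Omega)$.*

The matching positive result holds in every domain.

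**Theorem 2.** *Let $r>0$ and $T_1>0$, and let $\mathcal R$ be admissible. There are $\eta,C>0$ such that every free flow with $\|y_0\|\leqslant\eta$ satisfies*

$$\|y(t)\|_{\mathcal R}\leqslant Ce^{-\lambda_1t}\|y_0\|\qquad(t\geqslant T_1).$$

*Moreover, there is a time, independent of the datum, after which every free flow of any size lies in $\mathcal R$.*

**Corollary 1.** *Property (R) holds if $r=2$ or $r>5/2$, and $t_0$ can then be prescribed. It fails for every $T$ if $r\leqslant3/2$ in the domains of Theorem 1(a), and if $r<2$ in a disc. In a disc, (R) with prescribed $t_0$ holds if and only if $r=2$ or $r>5/2$. In a three-dimensional ball with $r\leqslant3/2$, there are arbitrarily small data in $H$ for which $y(t)\notin H^5$ at all $t\geqslant0$.*

Thus, among the exponents of [8], the only one for which (R) can fail is $r=1$. We turn to controlled flows.

**Theorem 3.** *Let $r>0$ and $T>0$.*

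*(a) Let $0<T_1<T$ and let $\mathcal R$ be admissible. If $\|y_0\|$ is small enough, any free flow from $y_0$ can be followed up to time $T/2$ and then driven to $y(T)=0$ by a control $v\in C_c^\infty(]0,T[\,\times\omega)^N$, with*

$$\|v\|_{C^m}\leqslant K_m\|y_0\|\quad(m\geqslant0),\qquad\sup_{[T_1,T]}\|y(t)\|_{\mathcal R}\leqslant C\|y_0\|.$$

*The constants $K_m$ do not depend on $T_1$ or $\mathcal R$.*

*In (b) and (c), suppose that $r$ is not an even integer.*

*(b) There are an integer $m$ and a finite sum $z_0$ of Stokes eigenfunctions with the following property. For each $K>0$ there is $T_2\in\,]0,T[$ such that, for each $T_1\in\,]0,T_2[$ and all small $\varepsilon>0$, the solution from $\varepsilon z_0$ is rough throughout $[T_1,T_2]$ for every control with $v(0)=0$ and $\|\chi_\omega v\|_{C^m(\overline Q)}\leqslant K\varepsilon$.*

*(c) For each ball $B\Subset\Omega\setminus\overline\omega$ there is a solenoidal $z_0\in C_c^\infty(B)^N$ with the following property. For all $\varepsilon>0$, $t_1\in\,]0,T]$ and $v\in L^2$, no weak solution from $\varepsilon z_0$ belongs to $L^\infty(0,t_1;C^s(\overline B))$ with $s>r+2$. If $r\leqslant5/2$, none belongs to $L^\infty(0,t_1;H^5(B))$.*

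**Remark 1.** Part (a) confirms the conjecture of [8] on the exponent. For $r=1$, the datum of part (c) shows that the extra regularity asserted in [8, Remark 1] cannot hold in general; see Section 5.1.

The examples come from the wall. By the Poincaré–Hopf theorem, the wall shear must vanish somewhere, an observation that goes back at least to Lighthill [19]. At such a point $\nabla y=0$, where the constitutive law is not smooth. We prove that, at a non-degenerate zero, the pressure can never absorb the resulting singularity. A transversality argument then provides such a zero at every instant.

For Theorem 2, we force a smooth solution to coincide with the weak one after a finite time. The feedback is the nudging of Azouani, Olson and Titi [3]. It was applied to Ladyzhenskaya's model in [7], and to a Navier–Stokes regularity criterion in [4]. We let its gain blow up at a prescribed time, as in [22], and let its rank blow up as well. The force nevertheless stays bounded.

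The letter $C$ denotes a positive constant, which may depend on the fixed parameters but not on the solution. We use the same symbols for spaces of scalar, vector and matrix fields. The paper is arranged as follows.

- Section 2 constructs small strong solutions and estimates them in the admissible spaces.
- Section 3 proves Theorems 2 and 3(a).
- Section 4 proves Theorem 1, Corollary 1 and the rest of Theorem 3.
- Section 5 contains comments and open questions.

## 2. Study of small strong solutions

### 2.1. Some previous results

From now on $f$ may be any force. We set

$$S(\xi):=\nu_1|\xi|^r\xi,\qquad F(u):=S(\nabla u)-u\otimes u,\qquad\kappa:=\min\{r,1\},$$

so that (1) reads

$$u_t+Au=P(\nabla\cdot F(u)+f).\tag{3}$$

We fix $q$ so large that

$$\beta:=1-\frac{N+2}{q}>r-\lfloor r\rfloor,\qquad\text{whence}\qquad\gamma:=\lfloor r\rfloor+\beta>r.$$

Let $L^q_\sigma:=L^q\cap H$ and $D_q:=W^{2,q}\cap V$, and put

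$$X:=(L^q_\sigma,D_q)_{1-1/q,q},\qquad Y:=W^{1,q}(0,T;L^q_\sigma)\cap L^q(0,T;D_q).$$

Then $Y\hookrightarrow C([0,T];X)$ and $D_q\hookrightarrow X\hookrightarrow C^{1+\beta}$. We denote by $\Pi_\mu$ the orthogonal projection onto the eigenfunctions of $A$ with eigenvalue at most $\mu$.

**Proposition 1.** *The following facts are known.*

*(i) [14] The projection $P$ is bounded on $L^q$. The operator $-A$, with domain $D_q$, generates an analytic semigroup on $L^q_\sigma$. The map $u\mapsto(u(0),u_t+Au)$ is an isomorphism from $Y$ onto $X\times L^q(0,T;L^q_\sigma)$.*

*(ii) [13] For $1<m<\infty$, the norms $\|A^{1/2}u\|_{L^m}$ and $\|\nabla u\|_{L^m}$ are equivalent.*

*(iii) [1] The operator $A^{-1}P$ gains two derivatives in $W^{k,m}$ for $k\geqslant0$, $1<m<\infty$, and in $C^s$ for non-integer $s>0$.*

*(iv) [10] For each non-empty open $\omega_1\subset\Omega$, we have $\|\Pi_\mu w\|\leqslant Ce^{C\sqrt\mu}\|\Pi_\mu w\|_{L^2(\omega_1)}$.*

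We record three consequences. First, (iii) and the embedding $H^{k+2}\hookrightarrow C^k$ give

$$\|\Pi_\mu w\|_{C^k}\leqslant C_k\,\mu^{1+k/2}\|w\|.\tag{4}$$

Second, if $w\in Y$, $w(0)=0$ and $w_t+Aw=P(\nabla\cdot G+g)$, then

$$\|\nabla w\|_{L^q(Q)}+\sup_t\|w(t)\|_{C^\beta}\leqslant C\big(\|G\|_{L^q(Q)}+\|g\|_{L^q(Q)}\big).\tag{5}$$

Indeed, $A^{-1/2}P\nabla\cdot$ is bounded on $L^q$ by (ii) and duality. We apply (i) to $A^{-1/2}w$ and use $A^{1/2}X\subset W^{1-2/q,q}\subset C^\beta$.

Third, let $\mathcal Y$ be $H^3$, or $C^s$ with $s$ non-integer, and let the tensor field $\Lambda$ be small in $\mathcal Y$. Then

$$w\in D_q,\quad Aw=P(\Lambda\nabla^2w+g)\quad\Longrightarrow\quad\sum_{j\leqslant2}\|\nabla^jw\|_{\mathcal Y}\leqslant C\|g\|_{\mathcal Y}.\tag{6}$$

This holds because $\mathcal Y$ is an algebra embedded in $L^\infty$. By (iii), the Neumann series for $w$ converges both in $D_q$ and in the stronger norm.

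We also need the usual weak–strong inequality. Let $y$ be a weak solution with force $f$, let $u\in Y$ solve (3) with force $\tilde f$, and put $w:=y-u$. We test each equation with the other solution, add (2) and the energy identity of $u$, and use the monotonicity of $S$. The test by $u$ is legitimate since $\nabla u\in L^\infty$ and $u_t\in L^q$. For the same $s,t$ as in (2), we obtain

$$\tfrac12\|w(t)\|^2+\nu_0\int_s^t\|\nabla w\|^2\leqslant\tfrac12\|w(s)\|^2+\int_s^t\Big[\|\nabla u\|_{L^\infty}\|w\|^2+(f-\tilde f,w)\Big].\tag{7}$$

In particular, with $C$ depending on $\|\nabla u\|_{L^\infty(Q)}$,

$$\|w(t)\|\leqslant C\Big(\|w(0)\|+\int_0^t\|f-\tilde f\|\Big).\tag{8}$$

Hence a solution in $Y$ is the only weak solution with its data.

### 2.2. Existence and time regularity

Let $Z:=t\partial_t$.

**Lemma 1.** *Let $k\geqslant0$ be an integer, with $k\leqslant r$ unless $r$ is an even integer. There is $\delta_0>0$ such that, if*

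$$\delta:=\|u_0\|_X+\sum_{j\leqslant k}\|Z^jf\|_{L^q(Q)}\leqslant\delta_0,$$

*then (3) has a solution with $u(0)=u_0$ and*

$$\sum_{j\leqslant k}\|Z^ju\|_Y\leqslant C\delta,\qquad\|u-z\|_Y\leqslant C\delta^{1+\kappa}.$$

*Here $z$ solves $z_t+Az=Pf$, $z(0)=u_0$.*

*Proof.* If $z_t+Az=g$, then $(\partial_t+A)Zz=Zg+g-Az$ and $Zz(0)=0$. This is justified by applying Proposition 1(i) to $(z(t)-z(\lambda t))/(1-\lambda)$ and letting $\lambda\uparrow1$. By induction,

$$\sum_{j\leqslant k}\|Z^jz\|_Y\leqslant C\Big(\|z(0)\|_X+\sum_{j\leqslant k}\|Z^jg\|_{L^q(Q)}\Big).\tag{9}$$

Consider the ball $\sum_{j\leqslant k}\|Z^ju\|_Y\leqslant R\leqslant1$. There, each $Z^j\nabla u$ has norm at most $CR$ in the algebra $\mathcal A:=L^\infty(Q)\cap L^q(0,T;W^{1,q})$. For $l\leqslant k$, on $\{|\xi|\leqslant CR\}$, the function $D^lS$ is bounded by $CR^{r+1-l}$ and has Lipschitz constant at most $CR^{r-l}$. Thus $\|D^lS(\nabla u)\|_{\mathcal A}\leqslant CR^{r+1-l}$, and the chain rule gives

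$$\sum_{j\leqslant k}\|Z^jF(u)\|_{\mathcal A}\leqslant CR^{1+\kappa}.$$

Send $u$ to the Stokes solution with datum $u_0$ and force $\nabla\cdot F(u)+f$. By (9), this map preserves the ball when $R$ is a suitable multiple of $\delta$ and $\delta$ is small. Since

$$|F(u)-F(\tilde u)|\leqslant CR^\kappa\big(|\nabla(u-\tilde u)|+|u-\tilde u|\big),$$

the energy estimate makes it a contraction in $L^2(0,T;V)$. The ball is complete for that metric, by weak compactness. The fixed point satisfies both estimates. ∎

For $k=0$, the constants also serve on shorter intervals, as one sees by extending $f$ by zero.

### 2.3. Hölder and Sobolev estimates

**Lemma 2.** *Let $0<T_1<T$ and let $\mathcal R$ be admissible. There is an integer $m$ such that, if $\delta:=\|u_0\|_X+\|f\|_{C^m(\overline Q)}$ is small enough, then*

$$\|u(t)\|_{\mathcal R}+\|u_t(t)\|_{C^\gamma}\leqslant C\delta\qquad(T_1\leqslant t\leqslant T).$$

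*Proof.* We apply Lemma 1 with $k=\lfloor r\rfloor$, or with $k$ as large as we please if $r$ is even. We take $m$ large in terms of $k$. At a time $t\in[T_1,T]$, write $u_j:=\partial_t^ju(t)$. Then $\|u_j\|_{C^{1+\beta}}\leqslant C\delta$ for $j\leqslant k$, and $u_j\in D_q$ for $j<k$. We put

$$\Lambda:=DS(\nabla u)=\delta^rDS(\nabla u/\delta).$$

The second expression provides the smallness required in (6).

**Step 1: the case $k\geqslant1$.** For $j<k$, differentiating (3) in time gives

$$Au_j=P\big(\Lambda\nabla^2u_j-u_{j+1}+\partial_t^jf+R_j\big).\tag{10}$$

Here $R_j$ is a linear combination of the terms $(u_i\cdot\nabla)u_{j-i}$ and

$$D^lS(\nabla u)[\nabla^2u_{i_1},\nabla u_{i_2},\dots,\nabla u_{i_l}],\qquad2\leqslant l\leqslant j+1,\quad i_1<j,\quad i_2,\dots,i_l\leqslant j.$$

We claim that, for $a=0,\dots,k$,

$$\|u_j\|_{C^{a+1+\beta}}\leqslant C\delta\qquad(j\leqslant k-a).\tag{11}$$

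This is known for $a=0$. Assume it for some $a<k$. For $l\leqslant k-a$ we have $D^lS\in C^{a,1}_{\rm loc}$. Hence $D^lS(\nabla u)$ is bounded in $C^{a+\beta}$, and $\|\Lambda\|_{C^{a+\beta}}\leqslant C\delta^r$. We apply (6) to (10), with $\mathcal Y=C^{a+\beta}$, successively for $j=0,\dots,k-a-1$. At each stage the factors $\nabla^2u_{i_1}$ have already been estimated. This gives (11) for $a+1$.

The lemma follows for even $r$, so we exclude that case from now on. By (11),

$$\|u\|_{C^{1+\gamma}}+\|u_t\|_{C^\gamma}\leqslant C\delta.\tag{12}$$

**Step 2: the case $k=0$.** For $1/2<\lambda<1$, the field $w(t):=u(t)-u(\lambda t)$ vanishes at $t=0$ and solves

$$w_t+Aw=P\nabla\cdot\big[F(u(t))-F(u(\lambda t))\big]+P\big[f(t)-f(\lambda t)\big]+(1-\lambda)u_t(\lambda t).$$

The first bracket has $L^q(Q)$ norm at most $C\delta^\kappa\|\nabla w\|_{L^q(Q)}$, so it is absorbed in (5). Therefore $\|w(t)\|_{C^\beta}\leqslant C\delta(1-\lambda)$, and (12) holds for almost every $t\in[T_1,T]$.

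**Step 3: the top Hölder exponent.** We use

$$Au=P\big(\Lambda\nabla^2u+f-u_t-(u\cdot\nabla)u\big).\tag{13}$$

By (12), the last three terms are $O(\delta)$ in $C^\gamma$, and $\gamma>r$. Moreover, $DS\in C^\alpha_{\rm loc}$ for every non-integer $\alpha\in\,]0,r]$. If $r\geqslant1$, this gives $\|\Lambda\|_{C^\alpha}\leqslant C\delta^r$, and (6) yields $\|u\|_{C^{2+\alpha}}\leqslant C\delta$.

If $r<1$, we first apply (6) with $\mathcal Y=C^{r\beta}$. Then $\nabla u/\delta$ has a bounded Lipschitz norm, and we apply (6) again with $\mathcal Y=C^r$. The bound, obtained for almost every $t$, extends to all $t$. It follows that $u$ is continuous into $C^2$. By (3), $u_t$ is then continuous into $L^q$, so (12) also holds for all $t$.

**Step 4: the space $H^5$, for $r>5/2$.** By (6) and (13), it suffices to prove $\|u_t\|_{C^3}\leqslant C\delta$ and $\|\Lambda\|_{H^3}\leqslant C\delta^r$. Step 3 bounds $\xi:=\nabla u/\delta$ in $C^3$. For $r\geqslant3$, both estimates follow from (12) and $DS\in C^{2,1}_{\rm loc}$.

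Let $5/2<r<3$. The first estimate follows from (6), (10) and (11), with $j=1$ and $\mathcal Y=C^{r-1}$, because $D^2S\in C^{r-1}_{\rm loc}$ and $r-1<1+\beta$.

For the second, put $S_\mu(\xi):=\nu_1(\mu^2+|\xi|^2)^{r/2}\xi$ for $0<\mu<1$. The chain rule gives

$$\big|\nabla^3[DS_\mu(\xi)]\big|^2\leqslant C+C\sum_g(\mu^2+g^2)^{r-3}|\nabla g|^2,$$

where $g$ runs through the entries of $\xi$. Let $\Phi_\mu(g):=\int_0^g(\mu^2+s^2)^{r-3}ds$. Since $2r-6>-1$, these functions are locally bounded, uniformly in $\mu$. Therefore

$$\int_\Omega(\mu^2+g^2)^{r-3}|\nabla g|^2=\int_{\partial\Omega}\Phi_\mu(g)\,\partial_ng-\int_\Omega\Phi_\mu(g)\,\Delta g\leqslant C.$$

Letting $\mu\to0$ finishes the proof. ∎

## 3. Regularization and null controllability of the model (1)

### 3.1. Reaching a weak solution with a bounded force

**Lemma 3.** *Let $0<t_0<T$, and let $y$ be a weak solution for which $\varepsilon:=\|y_0\|+\|f\|_{L^q(Q)}$ is small enough. Then $y$ coincides on $[t_0,T]$ with some $u\in Y$ satisfying $\|u\|_Y\leqslant C\varepsilon$.*

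*Proof.* We use Lemma 1 with $k=0$. We decrease $\delta_0$ so that its solutions satisfy $|\nabla u|\leqslant1$, and we assume $\varepsilon\leqslant\delta_0/2$. For $\|g\|_{L^q(Q)}\leqslant\delta_0/2$, let $u[g]$ be the solution with zero datum and force $f+g$. By (8), $u[g](t)$ depends only on the values of $g$ before time $t$. We seek $g$, vanishing after $t_0$, such that

$$g(t)=\mu(t)\,\Pi_{\mu(t)}\big(y(t)-u[g](t)\big),\qquad\mu(t):=1+\frac{2}{t_0-t}\qquad(0<t<t_0).\tag{14}$$

Suppose first that (14) holds on $]0,t_1[$, and put $w:=y-u[g]$. The spectral decomposition gives

$$\nu_0\|\nabla w\|^2+(g,w)\geqslant\mu\|w-\Pi_\mu w\|^2+\mu\|\Pi_\mu w\|^2=\mu\|w\|^2.$$

Thus (7) yields

$$\|w(t)\|^2+\int_s^t\frac{4}{t_0-\tau}\|w(\tau)\|^2d\tau\leqslant\|w(s)\|^2$$

for $s=0$ and almost every $s$. In particular, $\|w(\tau)\|\geqslant\|w(t)\|$ for almost every $\tau<t$. Iterating the inequality over fine partitions, and then using (4), we find

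$$\|w(t)\|\leqslant(1-t/t_0)^2\|y_0\|,\qquad\|g(t)\|_{L^\infty}\leqslant C\mu(t)^2\|w(t)\|\leqslant C\|y_0\|.\tag{15}$$

The constant does not depend on $t_1$. For small $\varepsilon$, the $L^q$ norm of $g$ on $]0,t_1[\,\times\Omega$ is therefore at most $\delta_0/4$.

Now fix $t'\in\,]t_1,t_0[$ and $h\leqslant t'-t_1$. Keep $g$ unchanged before $t_1$, and let it vary in the ball of radius $\delta_0/4$ of $L^q(]t_1,t_1+h[\,\times\Omega)$. By (4) and (8), the right-hand side of (14) has norm at most $C\mu(t')^2h^{1/q}$ in that space. Its Lipschitz constant with respect to $g$ is at most $C\mu(t')^2h$. The contraction principle thus extends the solution of (14) by a step that depends only on $t'$, and (15) restores the bound $\delta_0/4$. Starting from $t_1=0$ and letting $t'\uparrow t_0$, we solve (14).

By (15), $u:=u[g]$ satisfies $\|u\|_Y\leqslant C\varepsilon$. Letting $s\uparrow t_0$ in (7), we get $\|w(t)\|^2\leqslant2\int_{t_0}^t\|w\|^2$ for $t\geqslant t_0$. Hence $w=0$ on $[t_0,T]$. ∎

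Taking $t_0=T_1/2$, and applying Lemma 2 from that time, we obtain the following.

**Proposition 2.** *Let $0<T_1<T$ and let $\mathcal R$ be admissible. There is an integer $m$ such that every weak solution with $\varepsilon:=\|y_0\|+\|f\|_{C^m(\overline Q)}$ small enough satisfies*

$$\|y(t)\|_{\mathcal R}+\|y_t(t)\|_{C^\gamma}\leqslant C\varepsilon\qquad(T_1\leqslant t\leqslant T).$$

### 3.2. Proof of Theorem 2

For a free flow, (2) and Poincaré's inequality give $\|y(t)\|\leqslant e^{-\lambda_1t}\|y_0\|$. We use Proposition 2 with $T=2T_1$. For $t\leqslant2T_1$, we start at time zero. For larger $t$, we start at a time in $]t-2T_1,t-T_1[$ from which (2) holds. This proves the estimate.

Since $\int_\Omega|\nabla y|^{r+2}\geqslant c\|y\|^{r+2}$, inequality (2) also gives $\|y(t)\|\leqslant Ct^{-1/r}$, whatever the datum. The last assertion follows. ∎

Data that are small in $X$ have a free flow for every $r>0$. Indeed, we can apply Lemma 1 on consecutive unit intervals, because Lemma 3 gives $\|y(j+1)\|_X\leqslant C\|y(j)\|\leqslant C\|y_0\|$.

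### 3.3. Proof of Theorem 3(a)

Lemma 3 gives $\varepsilon:=\|y(T/2)\|_X\leqslant C\|y_0\|$. We use the iteration of Lebeau and Robbiano [18]; a related nonlinear iteration appears in [16, Appendix A].

Fix $b\in\,]1,1+\kappa[$, and split $[T/2,3T/4[$ into consecutive intervals of lengths $\tau_j=c_0b^{-j}$, $j\geqslant0$. Let $\ell_j:=Lb^j$, with $L\geqslant1$ to be chosen, and write $\Pi:=\Pi_{\ell_j^2}$ on the $j$-th interval. Choose a non-zero $\chi\in C_c^\infty(\omega)$ with $\chi\geqslant0$, and $\rho\in C_c^\infty(]0,1/2[)$ with integral one. By Proposition 1(iv), $G_j:=\Pi\chi\Pi$ is invertible on the range of $\Pi$, with $\|G_j^{-1}\|\leqslant Ce^{C\ell_j}$.

Let $a_j$ be the state at the beginning of the $j$-th interval. Measuring time from there, we set

$$v(t):=-\tau_j^{-1}\rho(t/\tau_j)\,\chi\,G_j^{-1}e^{-tA}\Pi a_j.$$

By (4), $\|v\|_{C^m}\leqslant C(m)e^{C_0\ell_j}\|a_j\|$, with $C_0$ independent of $m$, $j$ and $L$. The Stokes solution $z$ with datum $a_j$ and this control satisfies $\Pi z(\tau_j/2)=0$. Hence

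$$\|z(\tau_j)\|_X\leqslant C\|A^2z(\tau_j)\|\leqslant C\tau_j^{-2}e^{-\ell_j^2\tau_j/4}\|z(\tau_j/2)\|.$$

By Lemma 1, there is $C_1>C_0$, independent of $j$ and $L$, such that

$$\|a_{j+1}\|_X\leqslant e^{C_1\ell_j}\big(e^{-c_0L\ell_j/4}+\|a_j\|_X^\kappa\big)\|a_j\|_X\quad\text{whenever }e^{C_1\ell_j}\|a_j\|_X\leqslant\delta_0.$$

Choose $M\geqslant C_1$ with $M(1+\kappa-b)\geqslant C_1$. Then choose $L$ with $c_0L/4\geqslant C_1+M(b-1)+1$. Finally, require $\varepsilon e^{ML}\leqslant\min\{\delta_0,2^{-1/\kappa}\}$. By induction,

$$\|a_j\|_X\leqslant\varepsilon e^{-M(\ell_j-L)}.$$

All derivatives of $v$ therefore tend to zero as $t\uparrow3T/4$. Extended by zero, $v$ is smooth, and $\|v\|_{C^m}\leqslant C(m)\varepsilon$. Lemma 1 gives a strong solution on all of $[T/2,T]$. It passes through the states $a_j$, so it vanishes from time $3T/4$ on. Proposition 2 gives the bound in $\mathcal R$. ∎

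## 4. Flows that remain rough

In this section, $r$ is not an even integer.

### 4.1. The setup

Let $\mathcal B$ be the Besov space $B^{r+2}_{\infty,2}(\mathbb R^d)$. It contains $H^{r+2+d/2}(\mathbb R^d)$ and every $C^s$ with $s>r+2$. Locally, it is preserved by smooth multipliers and changes of variables [23].

We call a test function $\Phi$ *cancelling* if its moments vanish up to order $\lfloor r\rfloor+3$. For such $\Phi$ and any $x_0$,

$$\sum_{h=2^{-j},\ j\geqslant0}\Big|h^{-r-2}\int g(x_0+hx)\Phi(x)\,dx\Big|^2\leqslant C\|g\|_{\mathcal B}^2.\tag{16}$$

Indeed, the $l$-th Littlewood–Paley block $g_l$ of $g$ contributes at most $C\min\{1,(2^lh)^{\lfloor r\rfloor+3}\}\|g_l\|_{L^\infty}$ to the integral, and Young's inequality for sequences applies. Note also that, by linear algebra, a distribution on an open set that annihilates all cancelling test functions is a polynomial.

For $y\in C^2(\overline\Omega)\cap V$, the *wall shear* $\sigma:=\partial_ny$ is a $C^1$ tangent field on $\partial\Omega$, and $\nabla y=\sigma\otimes n$ there. A zero of $\sigma$ is *simple* if the differential of $\sigma$ there is invertible on the tangent space. We put

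$$\mathcal G:=\{y\in C^2(\overline\Omega)\cap V:\ \partial_ny\text{ has a simple zero}\}.$$

By the inverse function theorem, $\mathcal G$ is an open cone for the $C^2$ norm.

Finally, we fix a non-integer $s_0$ with $\max\{2,1+\gamma\}<s_0<r+2$. Below, Proposition 2 is used with $\mathcal R=C^{s_0}$, and $m>s_0$ is a corresponding integer.

### 4.2. Four lemmas

**Lemma 4.** *Let $y\in C^2(\overline\Omega)$ and $g\in C^\gamma(\overline\Omega)$ satisfy*

$$-\nu_0\Delta y-\nabla\cdot S(\nabla y)+\nabla p=g.$$

*Suppose that $\nabla y(x_0)=0$ at some $x_0\in\overline\Omega$, and let $U$ be the quadratic term of the Taylor expansion of $y$ there. Let $\mathcal C$ be $\mathbb R^N$ if $x_0\in\Omega$, and the inner tangent half-space otherwise. If $\operatorname{curl}\nabla\cdot S(\nabla U)$ is not a polynomial on $\mathcal C$, then $y$ does not agree near $x_0$ with any element of $\mathcal B$.*

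*Proof.* There is a cancelling $\psi\in C_c^\infty(\mathcal C)$ such that $\varphi:=\operatorname{curl}\psi$ (or $\nabla^\perp\psi$ if $N=2$) satisfies

$$c:=\int S(\nabla U):\nabla\varphi\neq0.$$

For small $h$, the solenoidal field $\varphi((x-x_0)/h)$ is supported in $\Omega$. Testing with it gives

$$\nu_0h^{-2}\!\int y(x_0+hx)\cdot\Delta\varphi=h^{-1}\!\int S(\nabla y(x_0+hx)):\nabla\varphi-\int g(x_0+hx)\cdot\varphi.$$

Since $\nabla y(x_0+hx)=h\nabla U(x)+o(h)$, the first term on the right is $(c+o(1))h^r$. The second is $O(h^\gamma)=o(h^r)$, because $\varphi$ is cancelling. Thus $h^{-r-2}\int y(x_0+hx)\cdot\Delta\varphi\to c/\nu_0$, and the series in (16) diverges. ∎

The next lemma shows that the pressure cannot absorb the singularity.

**Lemma 5.** *Let $x_0$ be a simple zero of the wall shear of $y\in\mathcal G$. Then $\operatorname{curl}\nabla\cdot S(\nabla U)$ is not a polynomial on $\mathcal C$.*

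*Proof.* Choose coordinates $x=(x',x_N)$ with $x_0=0$ and $\mathcal C=\{x_N>0\}$. The field $U$ is solenoidal and vanishes on $\{x_N=0\}$. Hence

$$U=\Big(x_NMx'+\tfrac12x_N^2b,\ -\tfrac12\tau x_N^2\Big),\qquad\tau:=\operatorname{tr}M,$$

for a vector $b\in\mathbb R^{N-1}$ and a matrix $M$. The matrix is invertible, since the zero is simple. With $K:=|M|^2+\tau^2>0$, we have

$$\nabla U=\begin{pmatrix}x_NM&Mx'+x_Nb\\0&-\tau x_N\end{pmatrix},\qquad\Theta:=|\nabla U|^2=|Mx'+x_Nb|^2+Kx_N^2.$$

The quadratic form $\Theta$ is positive definite, so it is irreducible in $\mathbb R[x]$. Put $a:=r/2$ and

$$W:=\nabla\cdot(\Theta^a\nabla U)=\Theta^a\Delta U+a\Theta^{a-1}(\nabla U)\nabla\Theta.$$

This field is analytic away from the origin, even, and homogeneous of degree $r$.

Suppose that $\operatorname{curl}W$ is a polynomial on $\mathcal C$. By analyticity, it is one on $\mathbb R^N\setminus\{0\}$. It is odd and homogeneous of degree $r-1$, which is not an odd integer. Hence $\operatorname{curl}W=0$.

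Euler's identity now gives $W=\nabla\pi$ with $\pi:=x\cdot W/(r+1)$. Thus $\pi=\Theta^{a-1}E$ for a cubic form $E$, and

$$\Theta^{2-a}W=\Theta\nabla E+(a-1)E\nabla\Theta.$$

The left-hand side is a polynomial divisible by $\Theta$, and $a\neq1$. By irreducibility, $E=\Theta\ell$ with $\ell$ linear. The equation $W=\nabla(\Theta^a\ell)$ becomes

$$a(\nabla U-\ell I)\nabla\Theta=\Theta(\nabla\ell-\Delta U).\tag{17}$$

The last component says that $(\tau x_N+\ell)\,\partial_N\Theta$ is a constant multiple of $\Theta$. A product of real linear forms is not definite, so this product vanishes. Hence $\ell=-\tau x_N$. Since $\Delta U=(b,-\tau)$, the other components of (17) read

$$a\big[x_N(M+\tau I)\nabla'\Theta+(Mx'+x_Nb)\,\partial_N\Theta\big]=-\Theta b.\tag{18}$$

Set $x_N=0$ and take the scalar product with $b$. We get $2a(b\cdot Mx')^2=-|Mx'|^2|b|^2$, so $b=0$. Then (18) gives $(M+\tau I)M^\top M+KM=0$, that is,

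$$MM^\top+\tau M^\top+KI=0.$$

The trace of the left-hand side is $NK>0$, a contradiction. ∎

For the solutions of Proposition 2, the field $g=f-y_t-(y\cdot\nabla)y$ lies in $C^\gamma$ at each time. Lemmas 4 and 5 therefore give, for $t\in[T_1,T]$,

$$y(t)\in\mathcal G\quad\Longrightarrow\quad y(t)\text{ is rough}.\tag{19}$$

It remains to keep the flow in $\mathcal G$. We first do so for the Stokes system.

**Lemma 6.** *(i) In every domain, $\mathcal G$ contains a finite sum of Stokes eigenfunctions.*

*(ii) In the domains of Theorem 1(a), there is a residual set of $z_0\in H$ such that $e^{-tA}z_0\in\mathcal G$ for all $t>0$.*

*Proof.* Every smooth tangent field $\sigma$ is the wall shear of a smooth element of $V$. Indeed, extend $\sigma$ smoothly, and let $d$ be a smooth function equal near $\partial\Omega$ to the signed distance, with $\nabla d=n$. Then take

$$u_i:=\tfrac12\sum_j\partial_j\big[d^2(\sigma_i\partial_jd-\sigma_j\partial_id)\big].$$

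Finite sums of eigenfunctions are dense in $D_q\subset C^1$. This is because $e^{-tA}u\to u$ in $D_q$, and the eigenfunction series of $e^{-tA}u$ converges in $C^\infty$. Hence the wall shears of such sums are uniformly dense among the continuous tangent fields.

Let $H_\mu$ be the range of $\Pi_\mu$. By compactness, for large $\mu$ the map $z\mapsto\partial_nz(x)$ sends $H_\mu$ onto $T_x\partial\Omega$ for every $x$. Likewise, $z\mapsto(\partial_nz(x_1),\partial_nz(x_2))$ is onto for all $(x_1,x_2)$ near a given compact set of pairs of distinct points.

(i) Approximate a tangent field that has a simple zero. We obtain a finite sum whose wall shear has non-zero local degree on a small patch. By the parametric transversality theorem [15, Chapter 3], almost every perturbation in $H_\mu$ has only simple zeros. A small perturbation still has a zero in the patch.

(ii) Let $\Gamma$ be a component of $\partial\Omega$ other than a torus. It is a closed orientable surface, so its Euler characteristic is even and non-zero. Put $\sigma(t,x):=\partial_n(e^{-tA}z_0)(x)$ for $t>0$ and $x\in\Gamma$. Consider the smooth sections

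$$(t,x)\mapsto\sigma(t,x),\qquad(t,x_1,x_2)\mapsto\big(\sigma(t,x_1),\sigma(t,x_2)\big)\quad(x_1\neq x_2).$$

On a compact set of arguments, transversality to the zero section is an open condition on $z_0\in H$. It is also dense: since $e^{-tA}H_\mu=H_\mu$, parametric transversality applies to the family $z_0+H_\mu$. By Baire's theorem, both sections are everywhere transversal for a residual set of $z_0$.

Fix such a $z_0$ and any $t>0$. By the Poincaré–Hopf theorem, $\sigma(t,\cdot)$ has a zero. At each zero, the first transversality shows that the differential in $x$ has rank at least one.

If there were only one zero, we could choose local coordinates and a frame in which the field is $(\xi_1,g(\xi_1,\xi_2))$. Up to sign, its index would be the one-dimensional degree of $g(0,\cdot)$, which is $0$ or $\pm1$. This contradicts the Poincaré–Hopf theorem.

Hence there are two zeros, with differentials $M_1$ and $M_2$. The second transversality gives $1+\operatorname{rank}M_1+\operatorname{rank}M_2\geqslant4$. One of the two zeros is therefore simple. ∎

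**Lemma 7.** *Let $y$ be a weak solution, and let $z$ be the Stokes solution with the same datum and force. As $\varepsilon:=\|y_0\|+\|f\|_{C^m(\overline Q)}\to0$, we have, uniformly over such solutions,*

$$\sup_{T_1\leqslant t\leqslant T}e^{\lambda_1t}\|y(t)-z(t)\|_{C^2}=o(\varepsilon).$$

*For free flows, the supremum may be taken over all $t\geqslant T_1$.*

*Proof.* We test the equation of $y-z$ with $e^{-(t-s)A}\phi$, and use $\|\nabla e^{-sA}\phi\|_{L^\infty}\leqslant Ce^{-\lambda_1s}\|A^2\phi\|$. This gives

$$e^{\lambda_1t}\|A^{-2}(y(t)-z(t))\|\leqslant C\int_0^te^{\lambda_1s}\|F(y(s))\|_{L^1}\,ds.$$

By (2) and Hölder's inequality, the integral over $[0,T_1]$ is at most $C\varepsilon^{2(r+1)/(r+2)}+C\varepsilon^2=o(\varepsilon)$. The rest is $O(\varepsilon^{1+\kappa})$, by Proposition 2 or, on the half-line, by Theorem 2.

For some $\alpha>0$, both $e^{\lambda_1t}y(t)$ and $e^{\lambda_1t}z(t)$ are $O(\varepsilon)$ in $C^{2+\alpha}$ when $t\geqslant T_1$. For $y$ we use the same two results. For $z$ we use (9), Proposition 1(iii) and the smoothing of $e^{-tA}$. We conclude by Ehrling's inequality,

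$$\|w\|_{C^2}\leqslant\theta\|w\|_{C^{2+\alpha}}+C_\theta\|A^{-2}w\|\qquad(w\in C^{2+\alpha}\cap H,\ \theta>0).\qquad∎$$

### 4.3. Proof of Theorem 1 and Corollary 1

**(a)** Let $\mathcal O$ be the set of $z_0\in H$ such that $e^{\lambda_1t}e^{-tA}z_0\in\mathcal G$ for all $t\in[T_1,T_2]$. This curve is compact in $C^2$, and it depends linearly and continuously on $z_0$. Hence $\mathcal O$ is an open cone, and it is dense by Lemma 6(ii).

For $z_0\in\mathcal O$, the curve has positive distance from the complement of $\mathcal G$ in $C^2\cap V$. By Lemma 7, $\varepsilon^{-1}e^{\lambda_1t}y(t)$ stays in $\mathcal G$ if $\varepsilon_0$ is small. We conclude by (19).

Now let $\Omega$ be a ball, of radius one to simplify the notation. We recall its first eigenspace. Let $j_l$ be the spherical Bessel functions, and let $k_1<k_2$ be the first positive zeros of $j_1$ and $j_2$. Each component of a field in $V$ has mean zero, and we split it into its radial part and the remainder.

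- The remainder has Rayleigh quotient at least $k_1^2$, with equality only for $j_1(k_1|x|)\,b\cdot x/|x|$.
- Among radial functions of mean zero, a minimizer has the form $j_0(\mu|x|)-j_0(\mu)$. Its mean is $j_2(\mu)$, so the quotient is at least $k_2^2$.

After imposing zero divergence, the first eigenfunctions are the fields $j_1(k_1|x|)\,b\times x/|x|$ with $b\neq0$. Their wall shears are non-zero multiples of $b\times x$, which has two simple zeros on the sphere.

As $t\to\infty$, the curve $e^{\lambda_1t}e^{-tA}z_0$ converges in $C^2$ to $\Pi_{\lambda_1}z_0$. This limit lies in $\mathcal G$ unless it vanishes, and its non-vanishing is an open dense condition. The preceding argument therefore applies on the compact interval $[T_1,\infty]$.

**(b)** In the unit disc, with polar coordinates $(\rho,\vartheta)$, take $k>0$ with $J_2(k)=0$. The stream function $(J_1(k\rho)-J_1(k)\rho)\sin\vartheta$ defines a Stokes eigenfunction. Its vorticity on the wall is $-k^2J_1(k)\sin\vartheta$, and $J_1(k)\neq0$. Its wall shear thus has simple zeros, so the cone $\mathcal O$ defined above is not empty.

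**(c)** The fields $J_1(k\rho)e_\vartheta$ with $J_1(k)=0$ are Stokes eigenfunctions. Take three of them. Their profiles are analytic and linearly independent, so their Wronskian is non-zero at some $\rho_0\in\,]0,1[$. For a circular field $y=u(\rho)e_\vartheta$, put $\mathcal Jy:=(u,u',u'')(\rho_0)$.

For $a\in\mathbb R^3$, let $y_{0,a}$ be the combination of the three eigenfunctions with $\mathcal Je^{-T_1A}y_{0,a}=a$. For small $a$, let $y_a$ be its free flow. By uniqueness, $y_a$ commutes with rotations. Being solenoidal, it is circular.

The map $a\mapsto\mathcal Jy_a(T_1)$ is continuous, by (8) and the bound in $C^{s_0}$. It equals $a+o(|a|)$, by Lemma 7. For small $\varepsilon>0$, Brouwer's theorem gives $a$ with $|a|\leqslant2\varepsilon$ and $\mathcal Jy_a(T_1)=(0,0,\varepsilon)$.

At $x_0=(\rho_0,0)$ we then have $\nabla y_a(T_1,x_0)=0$ and $U=\frac\varepsilon2x_1^2e_2$. Thus $\operatorname{curl}\nabla\cdot S(\nabla U)$ is a non-zero multiple of $|x_1|^{r-1}\operatorname{sign}x_1$, which is not a polynomial. If $y_a(T_1)$ were in $H^{r+5/2}$, its profile would lie near $\rho_0$ in $H^{r+5/2}(\mathbb R)\subset\mathcal B$. Then $y_a(T_1)$ would lie in $\mathcal B$ near $x_0$, contradicting Lemma 4. ∎

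*Proof of Corollary 1.* The positive assertion is contained in Theorem 2. For the negative ones, note that rough fields lie outside $H^5$ when $r+2+N/2\leqslant5$. Apply Theorem 1(a) or (b), with a smooth datum and $T_2=T_1+T$, and take $y(T_1)$ as a new datum. It is arbitrarily small in $H$. By Lemma 3 and (8), its only free flow is $y(T_1+\cdot)$. This flow is rough on $[0,T]$, and on $[0,\infty[$ in the ball. Finally, Theorem 1(c) excludes a prescribed $t_0$ in the disc when $r\leqslant5/2$ and $r\neq2$. ∎

### 4.4. Proof of Theorem 3(b) and (c)

**(b)** Take $z_0$ from Lemma 6(i). Choose $\theta>0$ so that the ball of radius $2\theta$ about $z_0$ in $C^2\cap V$ lies in $\mathcal G$.

Let $\zeta$ be the Stokes solution with zero datum and force $f$, where $f(0)=0$ and $\|f\|_{C^m}\leqslant K$. Then $\zeta_t$ is the Stokes solution with zero datum and force $f_t$, so $\|\zeta_t\|_Y\leqslant CK$. From $A\zeta=Pf-\zeta_t$, we get $\|\zeta(t)\|_{C^{2+\beta}}\leqslant CK$. We also have $\|\zeta(t)\|\leqslant CKt$.

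By interpolation, there is $T_2=T_2(K)$ such that

$$\|e^{-tA}z_0+\zeta(t)-z_0\|_{C^2}<\theta\qquad(0\leqslant t\leqslant T_2)$$

for all these forces. Apply this with $f=\chi_\omega v/\varepsilon$. Lemma 7 gives $y(t)/\varepsilon\in\mathcal G$ on $[T_1,T_2]$ for small $\varepsilon$, uniformly in $v$. We conclude by (19).

**(c)** Place the origin at the center of $B$. By cutting off a stream function, we obtain a solenoidal $z_0\in C_c^\infty(B)$ equal to $x_1^2e_2$ on a smaller concentric ball $B'$. Let $y_0=\varepsilon z_0$, and suppose that $y$ obeys one of the two bounds in the statement. By weak continuity, the bound holds at every $t\leqslant t_1$. In both cases, $y$ is bounded in $C^{2+\alpha}(\overline B)$ for some $\alpha\in\,]0,1[$.

**Step 1.** We claim that $w:=y-y_0$ satisfies

$$\|\nabla w(t)\|_{L^\infty(B')}=o(\sqrt t).\tag{20}$$

The field $y_0$ is a stationary solution with a bounded force. Since $v\in L^2$, estimate (8) gives $\|w(t)\|=o(\sqrt t)$.

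Let $w_1(t)$ be the Leray projection, in $\mathbb R^N$, of $\chi_B\int_0^t(\nu_0\Delta y+\nabla\cdot F(y))$. Then $\|w_1(t)\|_{L^k}\leqslant C_kt$ for $2\leqslant k<\infty$. The control vanishes in $B$, so $w-w_1$ is a solenoidal gradient there, and hence harmonic. It is therefore $o(\sqrt t)$ in $C^3(\overline{B'})$.

In particular, $w_1$ is bounded in $C^{2+\alpha}(\overline{B'})$. Interpolation gives

$$\|\nabla w_1(t)\|_{L^\infty(B')}\leqslant Ct^{(1+\alpha)/(2+\alpha+N/k)}.$$

For $k>N/\alpha$, the exponent exceeds $1/2$. This proves (20).

**Step 2.** The function $|x|^rx$ is not a polynomial on $\mathbb R$. Hence there is a cancelling $\psi\in C_c^\infty(\mathbb R)$ with $\int|x|^rx\,\psi''\neq0$. Let $\zeta(x_2,\dots,x_N)$ be a test function with integral one and small support near the origin. For small dyadic $h$, set

$$\Psi_h:=\psi(x_1/h)\,\zeta,\qquad\varphi_h:=\partial_1\Psi_h\,e_2-\partial_2\Psi_h\,e_1.$$

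Let $g$ range over a bounded set of the space under consideration. Its integral in $x_2,\dots,x_N$ against any derivative of $\zeta$ is a function of $x_1$, locally bounded in $\mathcal B$. In the case of $H^5$, this is where we use $r\leqslant5/2$. So (16), with $d=1$, yields

$$|(g,\varphi_h)|\leqslant Ch^{r+2},\qquad|(g,\nabla\varphi_h)|\leqslant Ch^{r+1},\qquad\sum_h\big|h^{-r}(g,\Delta\varphi_h)\big|^2\leqslant C.\tag{21}$$

These bounds apply to $w(t)$, to $y\otimes y$, and to the average $\bar y:=t^{-1}\int_0^ty$. Testing (1) with $\varphi_h$ gives

$$\nu_0(\bar y,\Delta\varphi_h)=\frac1t\int_0^t(S(\nabla y),\nabla\varphi_h)-\frac1t\int_0^t(y\otimes y,\nabla\varphi_h)+\frac1t(w(t),\varphi_h).$$

By the choice of $\psi$, we have $(S(\nabla y_0),\nabla\varphi_h)=ch^r$ with $c\neq0$. Also, $\|\nabla\varphi_h\|_{L^1}\leqslant C/h$.

Take $t=4^{-l}$ and $h=2^{-l-i}$, with $i$ fixed and $l\to\infty$. By (20), $S(\nabla y)-S(\nabla y_0)=o(h^{r+1})$ on $[0,t]\times\operatorname{supp}\varphi_h$. Hence

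$$\big|\nu_0h^{-r}(\bar y,\Delta\varphi_h)-c\big|\leqslant C4^{-i}+o(1).$$

Choose $i_0$ with $C4^{-i_0}\leqslant|c|/2$. Given any $J$, for large $l$ the values $i=i_0,\dots,i_0+J$ each contribute at least $(c/4\nu_0)^2$ to the last sum in (21), with $g=\bar y$. For large $J$, this is a contradiction. ∎

## 5. Comments and perspectives

### 5.1. On the Smagorinsky exponent in [8]

Let $r=1$, and take the datum $\varepsilon z_0$ of Theorem 3(c). It satisfies the compatibility conditions of [8]. The regularity listed in [8, Remark 1] would imply $y\in C^1([0,T/2];H^2)$. Evaluating (1) at $t=0$ and taking the curl in $B'$, we would find

$$\partial_t(\partial_1y_2-\partial_2y_1)\big|_{t=0}=8\nu_1\varepsilon^2\operatorname{sign}x_1.$$

The left-hand side would be in $H^1(B')$, and the right-hand side is not. So no control produces that regularity. The discrepancy arises because the estimates in [8, §3.3] treat $D^3S$ as zero when $r=1$. The null controllability statement of [8] is nevertheless true, by Theorem 3(a).

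### 5.2. On the constitutive law

Lemma 3 uses only the monotonicity of the stress and the existence of small strong solutions. In particular, it needs no local estimate of the pressure and no upper bound on $r$. The ceiling, in turn, is due to the lack of smoothness of the law at zero shear, and it disappears for even $r$. Lemma 5 was proved for the full gradient. We have not carried out the corresponding computation for the deformation tensor.

### 5.3. Some open questions

**The remaining cases of (R).** We have not decided (R), with a time $t_0$ depending on the flow, when $2<r\leqslant5/2$, or when $N=3$ and $3/2<r<2$. In three dimensions, the version with prescribed $t_0$ is also left open for these exponents.

**The role of topology.** Lemma 6(ii) is false in the disc, where circular eigenfunctions have nowhere vanishing wall shear. It would be interesting to know in which planar or toroidal domains generic free flows eventually become $C^\infty$.

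**Arbitrary controls at positive times.** Theorem 3(c) allows every $L^2$ control, but concerns intervals starting at $t=0$. Theorem 3(b) concerns positive times, but restricts the control. We do not know whether large or irregular controls can keep a moving fluid in a ball smooth at all positive times.
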